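# Cutting plane method and complexity bounds for nonlinear equations that are monotone after an unknown preconditioning

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study equations $F(x)=0$ in $R^n$ such that $PF$ is monotone for some unknown nonsingular matrix $P$. We give a cutting plane method that uses only values of $F$ and approaches the solution set whenever $F$ is continuous and has a zero. If $PF$ is strongly monotone, $F$ has linear growth and the solution lies in the unit ball, the method locates it within $\varepsilon$ after $O(n^2\ln(n\kappa/\varepsilon))$ evaluations, where $\kappa$ is a condition number. If $P$ is known to be diagonal, $O(n\ln(n\kappa/\varepsilon))$ evaluations suffice. For general $P$ and large $n$, we prove that this class requires $\Omega(n^2\ln(1/\varepsilon)/\ln n)$ evaluations, even when $\kappa\le5$ and $P$ is within $\sqrt\varepsilon$ of the identity. The lower bound holds for deterministic methods when $\varepsilon\le(10n)^{-16}$, and for randomized methods when $\varepsilon$ is exponentially small in $n$.

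*MSC:* 65H10; 90C25; 90C33; 90C60

*Keywords:* Monotone equations; Unknown preconditioner; Cutting plane method; Lower complexity bound

## 1. Introduction

We are interested in the system of nonlinear equations
$$F(x)=0,\tag{1.1}$$
where $F:R^n\to R^n$ is continuous and, for some nonsingular matrix $P$,
$$\langle P(F(x)-F(y)),x-y\rangle\ge0\qquad\forall x,y\in R^n.\tag{1.2}$$
The matrix $P$ is unknown, and $F$ can only be evaluated. Unlike monotonicity, (1.2) survives linear changes of the equations and the unknowns. Indeed, if $G$ is monotone and $A,C$ are nonsingular, then $AG(Cx)$ satisfies (1.2) with $P=C^TA^{-1}$. The condition covers every nonsingular linear system, and the fixed point equation of a map that is nonexpansive in an unknown inner product norm. With diagonal $P$, it covers unconstrained games satisfying Rosen's condition [15] with unknown weights.

For $P=I$, Solodov and Svaiter [16] obtained global convergence by projecting onto hyperplanes that separate the iterate from the solutions. Zhang and Zhou [20] combined this step with a spectral direction, so that neither derivatives nor a merit function are needed. Cutting plane methods use such hyperplanes to obtain bounds logarithmic in the accuracy [9,11]. Under (1.2), however, the separating normal at $x$ is $PF(x)$, which is not available. The difficulty already occurs in [20]: its second test problem is not monotone, although it satisfies (1.2) (see Section 2).

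Newton's method is unaffected by $P$ [5]. The standard global convergence results for it and for Broyden-like methods require smoothness and nonsingular Jacobians [5,8].

The closest algorithms come from game theory. Correlated equilibria and expected variational inequalities can be computed by searching a space of linear maps and querying at fixed points of those maps [4,6,14,19]. Ui [17] showed that, under Rosen's condition, the correlated equilibrium is the Nash equilibrium whatever the weights are. A polynomial method under the Minty condition is given in [1]. We borrow the device of searching among linear maps. In the cited algorithms these maps send a compact convex set into itself, so their fixed points are bounded. A general $P$ does not provide such maps.

We determine the cost of not knowing $P$, up to a factor $\ln n$, for strongly monotone problems of linear growth at high accuracy. Suppose that $P$ belongs to a known space of matrices of dimension $p\le n^2$, and let $d=p+n$.

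- If $F$ is continuous and has a zero, our method approaches the solution set. If $F$ is also Lipschitz continuous, the residual after $N$ evaluations is $O(e^{-N/(16d)})$ (Theorem 3.3).
- If $PF$ is strongly monotone, $F$ has linear growth and the solution lies in the unit ball, $O(d\ln(n\kappa/\varepsilon))$ evaluations locate it within $\varepsilon$ (Theorem 3.4). So an unknown scaling of the equations gives the same order as a known $P$.
- For that class and general $P$, $\Omega(n^2\ln(1/\varepsilon)/\ln n)$ evaluations are necessary, even if $PF$ is a gradient and $P$ is nearly the identity. We prove this for deterministic methods at polynomially small $\varepsilon$, and for randomized methods at exponentially small $\varepsilon$ (Theorems 4.2 and 4.3).

To our knowledge, these are the first such upper and lower bounds for a general unknown $P$. Section 2 describes the method and a cheaper rank one variant. Section 3 analyzes them, and Section 4 proves the lower bounds.

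## 2. Algorithm

Vectors carry the Euclidean norm and matrices the spectral norm, unless indicated otherwise. In Sections 2 and 3 we assume that $F$ is continuous and has a zero $x^*$. We also assume that (1.2) holds with $\|P\|=1$ and $P\in\mathcal P$, where $\mathcal P$ is a given linear space of matrices of dimension $p$. One may always take $\mathcal P=R^{n\times n}$.

Let $\mathcal A$ be the Euclidean space of affine maps
$$m(x)=Bx+c,\qquad B^T\in\mathcal P,\quad c\in R^n,\qquad \|m\|^2=\|B\|_F^2+\|c\|^2.$$
Its dimension is $d=p+n$. For $w\in R^n$, the map $m^w(x)=P^T(x-w)$ belongs to $\mathcal A$, and
$$\langle F(x),m^w(x)\rangle=\langle PF(x),x-w\rangle,\qquad \|m^w\|\le\sqrt{n+\|w\|^2}.\tag{2.1}$$
Thus an evaluation at $x$ gives a linear inequality $\langle F(x),m(x)\rangle\ge0$ that holds for $m=m^{x^*}$. Its boundary passes through every map that vanishes at $x$. So separating hyperplanes are available in $\mathcal A$, although they are not available in $R^n$.

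For a point $x_k$ with $F(x_k)\ne0$, put
$$\omega_k=\|F(x_k)\|\sqrt{1+\|x_k\|^2},\qquad \ell_k(m)=\frac{\langle F(x_k),m(x_k)\rangle}{\omega_k}.$$
We identify the functional $\ell_k$ with an element of $\mathcal A$. Then $0<\|\ell_k\|\le1$.

**Algorithm 1.**

*Step 0:* Let $K_0$ be the closed unit ball of $\mathcal A$. Set $k:=0$.

*Step 1:* Let $\hat m_k$ be the centroid of $K_k$. Choose $m_k(x)=B_kx+c_k$ to maximize $|\det B|$ over
$$\hat m_k+\frac1{d+1}(K_k-\hat m_k).$$

*Step 2:* Evaluate $F$ at $x_k=-B_k^{-1}c_k$. Stop if $F(x_k)=0$.

*Step 3:* Set $K_{k+1}=\{m\in K_k:\ell_k(m)\ge0\}$.

*Step 4:* Among weights $\lambda_j\ge0$ with $\sum_{j=0}^k\lambda_j=1$, minimize $\|\sum_j\lambda_j\ell_j\|$, and call the minimum $\gamma_{k+1}$. The approximate solution is
$$z_{k+1}=\frac{\sum_ja_jx_j}{\sum_ja_j},\qquad a_j=\frac{\lambda_j}{\omega_j}.$$
Increase $k$ by one and return to Step 1.

The following variant works in the space of all affine maps. Like Broyden's method [3], it makes one rank one update per evaluation.

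**Algorithm 2.**

*Step 0:* Set $B_0=I$, $c_0=0$ and $k:=0$.

*Step 1:* Evaluate $F$ at $x_k=-B_k^{-1}c_k$. Stop if $F(x_k)=0$.

*Step 2:* Set
$$B_{k+1}=B_k+\frac{\theta_k}{\omega_k}F(x_k)x_k^T,\qquad c_{k+1}=c_k+\frac{\theta_k}{\omega_k}F(x_k),$$
where $\theta_k\in\{1/2,1\}$ is chosen so that $B_{k+1}$ is nonsingular.

*Step 3:* Let $z_{k+1}$ be the average of $x_0,\dots,x_k$ with weights proportional to $b_j=\theta_j/\sqrt{1+\|x_j\|^2}$. Increase $k$ by one and return to Step 1.

**Remarks.** (i) Neither algorithm uses derivatives or a line search. Algorithm 1 is designed to save evaluations, and its steps are expensive. A version with polynomial arithmetic cost is described after Theorem 3.4.

(ii) In Algorithm 2, $\det B_{k+1}$ is affine in $\theta_k$ and nonzero at $\theta_k=0$, so one of the two choices is admissible. By the Sherman–Morrison formula, an iteration costs $O(n^2)$ operations.

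(iii) The Jacobian $J$ of Problem 2 in [20] has diagonal entries $2+\cos x_i$, entries $-2$ in positions $(i,i-1)$ for $2\le i\le n-1$, and zeros elsewhere. For $n\ge4$, $x=(\pi,\dots,\pi)^T$ and $h=e_1+e_2+e_3$, we get $\langle Jh,h\rangle=-1$. So that problem is not monotone. However, with $P=\mathrm{diag}(16^{1-i})$ and $t_i=4^{1-i}|h_i|$, for all $x$ and $h$,
$$\langle PJh,h\rangle\ge\sum_it_i^2-\tfrac12\sum_{i\ge2}t_it_{i-1}\ge\tfrac12\sum_it_i^2.$$
Hence it satisfies (1.2).

## 3. Convergence property

We use the following classical fact.

**Lemma 3.1** (Grünbaum [7]). *A hyperplane through the centroid of a convex body leaves at least the fraction $1/e$ of its volume on each side.*

**Lemma 3.2.** *Let $\rho=\sqrt{n+\|x^*\|^2}$ and $D=(4(d+1)\rho)^n/|\det P|$. Algorithm 1 is well defined, and as long as it has not stopped,*
$$\|x_k\|\le D,\qquad \gamma_N\le2e^{-N/(8d)}.$$

**Proof.** Put $s=1/(d+1)$, and suppose that $K_k$ has nonempty interior. By (1.2) and (2.1), it contains $m^{x^*}/\rho$. Let $\hat B$ be the linear part of $\hat m_k$, and consider
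$$q(t)=\det\big((1-t)\hat B+tP^T/\rho\big).$$
This polynomial has degree at most $n$, and $|q(t)|\le|\det B_k|$ on $[0,s]$. Chebyshev's bound on the growth of a polynomial outside an interval gives
$$|\det P|\rho^{-n}=|q(1)|\le(4/s)^n|\det B_k|.$$
Hence $|\det B_k|\ge1/D$. All singular values of $B_k$ are at most one, so the smallest is at least $1/D$. Since $\|c_k\|\le1$, we obtain $\|x_k\|\le D$.

Write $m_k=(1-s)\hat m_k+sm'$ with $m'\in K_k$. This is an interior point of $K_k$, and $\ell_k(m_k)=0$. Therefore $K_{k+1}$ has nonempty interior. The map $m\mapsto(1-s)m+sm'$ sends $\{m\in K_k:\ell_k(m)<\ell_k(\hat m_k)\}$ into $K_k\setminus K_{k+1}$. It multiplies volumes by $(1-s)^d\ge1/e$. By Lemma 3.1,
$$\mathrm{vol}\,K_{k+1}\le(1-e^{-2})\,\mathrm{vol}\,K_k\le e^{-1/8}\,\mathrm{vol}\,K_k.$$

Finally, suppose that $\gamma_N>0$. Let $g$ be the point of least norm in the convex hull of $\ell_0,\dots,\ell_{N-1}$. Then $\ell_j(g)\ge\gamma_N^2$ for all $j<N$. Hence $K_N$ contains the ball with center $g/(2\gamma_N)$ and radius $\gamma_N/2$. Comparing volumes gives $(\gamma_N/2)^d\le e^{-N/8}$. □

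Applying $\sum_j\lambda_j\ell_j$ to $m^w$ and using (2.1), we get
$$\sum_{j<N}a_j\langle PF(x_j),x_j-w\rangle\le\gamma_N\sqrt{n+\|w\|^2}\qquad\forall w\in R^n.\tag{3.1}$$

**Theorem 3.3.** *Under the assumptions of Section 2, either Algorithm 1 stops at a solution, or $\{z_N\}$ is bounded and all its accumulation points are solutions. If $F$ is also Lipschitz continuous with constant $L$, then*
$$\|F(z_N)\|\le9L\|P^{-1}\|D^{3/2}e^{-N/(16d)}.$$
*In that case, for $0<\varepsilon\le L$, residual $\varepsilon$ is reached after*
$$O\big(d\,[\,n\ln(2n\rho\|P^{-1}\|)+\ln(L/\varepsilon)\,]\big)$$
*evaluations.*

**Proof.** By Lemma 3.2, $\|z_N\|\le D$. Let $\bar\omega$ be the maximum of $\|F(x)\|\sqrt{1+\|x\|^2}$ over $\|x\|\le D$. Then $\sum_ja_j\ge1/\bar\omega$. By (1.2) and (3.1),
$$\langle PF(w),z_N-w\rangle\le\bar\omega\gamma_N\sqrt{n+\|w\|^2}.\tag{3.2}$$
Any accumulation point $z$ therefore satisfies $\langle PF(w),z-w\rangle\le0$ for all $w$. Take $w=z-tPF(z)$, divide by $t$, and let $t\downarrow0$. This gives $PF(z)=0$, so $F(z)=0$.

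In the Lipschitz case, $D\ge\rho$ implies $\|F(x)\|\le2LD$ for $\|x\|\le D$. Hence $\bar\omega\le3LD^2$. Take $w=z_N-PF(z_N)/(2L)$, so that $\|w\|\le2D$. The left side of (3.2) is at least $\|PF(z_N)\|^2/(4L)$, and the right side is at most $9LD^3\gamma_N$. Lemma 3.2 gives the residual bound. The evaluation count follows from $|\det P|\ge\|P^{-1}\|^{-n}$. □

Next we assume that, for some $\mu>0$,
$$\|x^*\|\le1,\qquad \langle PF(x),x-x^*\rangle\ge\mu\|x-x^*\|^2\quad\forall x\in R^n.\tag{3.3}$$
The second condition holds if $PF$ is strongly monotone with modulus $\mu$. The following bound needs no Lipschitz constant.

**Theorem 3.4.** *Suppose in addition that (3.3) holds and that $\|F(x)\|\le L(1+\|x\|)$ for all $x$. Let $\kappa=L/\mu$ and $0<\varepsilon\le1$. Unless Algorithm 1 has stopped at $x^*$, we have $\|z_N-x^*\|\le\varepsilon$ whenever*
$$N\ge8d\ln\frac{32\kappa\sqrt{n+1}}{\varepsilon^2}.$$

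**Proof.** Lemma 3.2 gives
$$\gamma_N\le\frac{\varepsilon^2}{16\kappa\sqrt{n+1}}.\tag{3.4}$$
Put $S=\sum_ja_j$ and $Q=\sum_ja_j\|x_j-x^*\|^2$. By (3.3) and (3.1) with $w=x^*$, we have $Q\le\varepsilon^2/(16L)$. Moreover,
$$\omega_j\le L(2+\|x_j-x^*\|)^2\le8L+2L\|x_j-x^*\|^2.$$
Hence $1=\sum_ja_j\omega_j\le8LS+2LQ$, and so $S\ge1/(16L)$. By convexity, $\|z_N-x^*\|^2\le Q/S\le\varepsilon^2$. □

**Remark.** The proof uses the choice of the points $x_j$ only through (3.4). Given a bound on $\kappa$, we may therefore use Vaidya's method [18] instead of centroids. That method proposes points in dimension $d$ and receives halfspaces whose boundaries pass through them. After $O(d\ln(d/r))$ steps, each of polynomial arithmetic cost, the part of the unit ball lying in all the halfspaces contains no ball of radius $r$.

For a proposal $\hat m(x)=\hat Bx+\hat c$, choose $\eta\in(0,r]$ with $\hat B+\eta I$ nonsingular, and evaluate $F$ at $x_k=-(\hat B+\eta I)^{-1}\hat c$. Then $\ell_k(\hat m)\le r$. Return the halfspace $\ell_k(m)\ge\ell_k(\hat m)$. If $\gamma_N\ge4r$, the ball of radius $r$ about the point $g/(2\gamma_N)$ in the proof of Lemma 3.2 would remain. Hence $\gamma_N<4r$ at termination.

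Take $r$ to be one eighth of the right side of (3.4), and solve the convex program in Step 4 to accuracy $r$. This attains accuracy $\varepsilon$ with $O(d\ln(2n\kappa/\varepsilon))$ evaluations and polynomially many arithmetic operations.

For positive definite $P$, regularization removes the need for strong monotonicity.

**Corollary 3.5.** *Under the assumptions of Section 2, let $F$ be $L$-Lipschitz and $\|x^*\|\le1$. Suppose that $\langle Ph,h\rangle\ge\|h\|^2/\chi$ for all $h$, where $L$ and $\chi$ are known. For $0<\varepsilon\le L$, a point with residual at most $\varepsilon$ can be found with $O(d\ln(2n\chi L/\varepsilon))$ evaluations.*

**Proof.** Let $\delta=\varepsilon/(2\chi)$. The continuous strongly monotone map $P(F(x)+\delta x)$ has a zero $x_\delta$. By (1.2), $\langle Px_\delta,x_\delta-x^*\rangle\le0$. Hence $\|x_\delta\|\le\chi$ and $\|F(x_\delta)\|\le\varepsilon/2$.

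The map $x\mapsto F(\chi x)+\delta\chi x$ satisfies the assumptions of Theorem 3.4 with modulus $\delta$ and growth constant $2\chi L$. If $z$ is within $\varepsilon/(2\chi L)$ of its zero, then $\|F(\chi z)\|\le\varepsilon$. □

For well-conditioned Lipschitz problems, Algorithm 2 needs fewer evaluations. Its analysis is the perceptron argument of [13].

**Theorem 3.6.** *Suppose that (3.3) holds with $\|P\|=1$ and that $F$ is $L$-Lipschitz. Let $\kappa=L/\mu$. Unless Algorithm 2 has stopped at $x^*$, we have $\|z_N-x^*\|\le1/2$ for $N\ge400n\kappa^2$. If $\kappa$ is known, restarts give accuracy $\varepsilon\le1/2$ after $O(n\kappa^2\ln(1/\varepsilon))$ evaluations.*

**Proof.** Let $m_k(x)=B_kx+c_k$. In the space of all affine maps, the update is $m_{k+1}=m_k+\theta_k\ell_k$, and $\ell_k(m_k)=0$. Thus $\|m_N\|^2\le n+N$. Write $\Delta_k=\|x_k-x^*\|$. Since $\|F(x_k)\|\le L\Delta_k$ and $\kappa\ge1$, (2.1) and (3.3) give
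$$\frac1\kappa\sum_{k<N}b_k\Delta_k\le\langle m_N-m_0,m^{x^*}\rangle\le(\sqrt{n+N}+\sqrt n)\sqrt{n+1}\le2\sqrt{nN}.$$
Hence $\sum b_k\Delta_k\le N/10$. On the other hand,
$$N/2\le\sum\theta_k\le\sum b_k(2+\Delta_k),$$
so $\sum b_k\ge N/5$. It follows that $\|z_N-x^*\|\le1/2$. The map $x\mapsto F(z_N+x/2)$ satisfies the same assumptions with the same $\kappa$, and we restart with it. □

The factor $n$ is necessary for deterministic methods, even when $\kappa=1$. Take $F(x)=Ux-e_1$ with $U$ orthogonal. Up to $n-1$ queries can be answered by mapping their span isometrically into $e_1^\perp$. The solution can then still be either of two opposite unit vectors.

## 4. Lower bounds

We now show that Theorem 3.4 is nearly optimal. Let $\mathcal H(n,\varepsilon)$ consist of the continuous maps $F:R^n\to R^n$ with the following properties:

- $\|F(x)\|\le1+2\|x\|$ for all $x$, and $F$ has a zero in the unit ball.
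- For some symmetric $P$ with $\|P-I\|\le\sqrt\varepsilon$, the map $PF$ is the gradient of a strongly convex function with modulus $1/2$.

For the values of $\varepsilon$ considered below, Theorem 3.4 applies with $\kappa\le5$, after normalizing $P$. It gives accuracy $\varepsilon$ with $O(n^2\ln(1/\varepsilon))$ evaluations. If $P$ is revealed, then $d=n+1$, and $O(n\ln(1/\varepsilon))$ evaluations suffice.

In this section a method may choose its queries adaptively and perform arbitrary computations between them. Our examples are built from maxima of convex functions $h_i$, called *pieces*. We call $y_i(x)=P^{-1}\nabla h_i(x)$ the *label* of $h_i$.

**Lemma 4.1.** *Let $P$ be symmetric with $\|P-I\|\le1/2$, and let $h_1,\dots,h_q$ be convex and continuously differentiable. Put*
$$f(x)=\tfrac12\langle Px,x\rangle+\max_ih_i(x),\qquad \Phi(x)=x+y_{i(x)}(x),$$
*where $i(x)$ is the first maximizing index. There are continuous maps $F_\sigma$, $\sigma>0$, such that:*

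(a) *$PF_\sigma$ is the gradient of a strongly convex function with modulus $1/2$;*

(b) *$F_\sigma(x)-x$ is a convex combination of the labels at $x$;*

(c) *for each fixed $x$, $F_\sigma(x)=\Phi(x)$ for all sufficiently small $\sigma$;*

(d) *the zero of $F_\sigma$ tends to the minimizer of $f$ as $\sigma\downarrow0$.*

**Proof.** Define
$$H_\sigma(x)=\max_{\lambda\ge0,\ \sum\lambda_i=1}\Big\{\sum_i\lambda_i(h_i(x)-2\sigma i)-\frac\sigma2\|\lambda\|^2\Big\}.$$
The maximizer $\lambda(x)$ is unique and continuous. So $H_\sigma$ is convex and has the continuous gradient $\sum_i\lambda_i(x)\nabla h_i(x)$. The map $F_\sigma(x)=x+P^{-1}\nabla H_\sigma(x)$ satisfies (a) and (b).

For fixed $x$ and small $\sigma$, the number $h_i(x)-2\sigma i$ with $i=i(x)$ exceeds all the others by at least $\sigma$. Then $\lambda(x)=e_{i(x)}$, which proves (c). Finally, $|H_\sigma-\max_ih_i|\le(2q+1)\sigma$, and strong convexity gives (d). □

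Both lower bounds use the same matrices $P$. Let $n_1=\lfloor n/2\rfloor$ and $n_2=n-n_1$, and write $x=(u,v)\in R^{n_1}\times R^{n_2}$. For an $n_1\times n_2$ matrix $E$, put
$$P=\begin{pmatrix}I&E\\E^T&I+E^TE\end{pmatrix},\qquad r=u+Ev,\qquad t=v+E^Tr.$$
Then $Px=(r,t)$ and $\|x\|_P^2:=\langle Px,x\rangle=\|r\|^2+\|v\|^2$.

The entries of $E$ will be independent normal variables with mean zero and standard deviation $\delta=\sqrt\varepsilon/(3n)$. Call $E$ *admissible* if $\|E\|_F\le n\delta$. By Markov's inequality this has probability at least $3/4$, and it implies $\|P-I\|\le\sqrt\varepsilon$.

We work at a scale $W$. Suppose that $E$ is admissible, that all labels have norm at most $\max\{W,\|x\|\}$, and that the minimizer of $f$ has norm less than $W$. Then $x\mapsto F_\sigma(Wx)/W$ belongs to $\mathcal H(n,\varepsilon)$ for small $\sigma$. By Lemma 4.1, it suffices to show that a method receiving values of $\Phi$ misses the minimizer of $f$ by more than $W\varepsilon$.

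The two proofs have the same plan. A successful method must find $\Omega(n)$ well-separated directions close to the hidden subspace $\{r=0\}$. These directions specify $\Omega(n^2\ln(1/\varepsilon))$ bits of $E$, whereas an answer specifies only $O(\ln n)$ bits.

Combining a thin slab with a chain of affine functions in the style of [12] is due to Marsden et al. [10], and an adaptive version appears in [2]. Those papers prove lower bounds for methods with limited memory. Here the unknown $P$ hides the normals of the slab from methods with unlimited memory.

**Theorem 4.2.** *Let $n\ge8$ and $0<\varepsilon\le(10n)^{-16}$. Consider a deterministic method that makes at most*
$$N\le\frac{n^2\ln(1/\varepsilon)}{64\ln(4n)}$$
*evaluations. For some $F\in\mathcal H(n,\varepsilon)$, its output is farther than $\varepsilon$ from the zero of $F$.*

**Proof.** Put $W=1/(5n\varepsilon)$, $\theta=1/(20n^2)$ and $\nu=\lfloor n/4\rfloor$. We use the following pieces, in the order listed. The orthonormal vectors $g_0,g_1,\ldots\in R^{n_2}$ are chosen during the run.

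| Kind | Piece | Label |
|---|---|---|
| first | $\frac12\Vert x\Vert_P^2-1$ | $x$ |
| second | $\pm Wr_i-1$, $1\le i\le n_1$ | $\pm W(e_i,0)$ |
| third | $\langle g_j,t\rangle-5j\theta$, $j\ge0$ | $(0,g_j)$ |

Call $x$ *near* if $\|x\|_P\le5$ and $W\|r\|_\infty\le11$. For admissible $E$, every piece of the third kind is at most $2\|x\|_P$. So at a point that is not near, it is strictly smaller than some piece of the first two kinds. At a near point,
$$\|t-v\|\le11\sqrt n/W\le\theta.\tag{4.1}$$

*Answering the queries.* Fix $E$, and start with $j=0$ and $g_0=e_1$. Call a query $x=(u,v)$ *new* if it is near and
$$\mathrm{dist}\big(v,\mathrm{span}\{v^1,\dots,v^j\}\big)>\theta.$$
At a new query, increase $j$ by one and set $v^j=v$. If $j=\nu$, abort the run. Otherwise choose, by a fixed rule, a unit vector $g_j$ orthogonal to $v^1,\dots,v^j$ and to $g_0,\dots,g_{j-1}$. This is possible because $2j<n_2$. Every query that does not abort the run is then answered by $\Phi(x)$, formed from the pieces defined so far.

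*Some admissible $E$ does not cause an abort.* For each query, record whether it is near and the index of the maximizing piece. There are at most $4n$ possible records. By induction, the records determine the vectors $g_j$, the answers and the next query, without reference to $E$. Hence, over all $E$, at most $(4n)^N$ lists of $\nu$ new queries can occur in aborted runs.

Fix such a list $(u^1,v^1),\dots,(u^\nu,v^\nu)$, and let $E_i$ be a row of $E$. Given its products with $v^1,\dots,v^{j-1}$, the product $\langle E_i,v^j\rangle$ is normal with standard deviation greater than $\delta\theta$. Nearness confines this product to an interval of length $22/W$. So the probability that all points in the list are near is at most
$$\Big(\frac9{W\delta\theta}\Big)^{n_1\nu}=\big(2700n^4\sqrt\varepsilon\big)^{n_1\nu}\le\varepsilon^{n_1\nu/4}.$$
Since $n_1\nu\ge n^2/15$, an abort has probability at most
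$$(4n)^N\varepsilon^{n^2/60}\le\varepsilon^{n^2/960}<1/2.$$
We may therefore fix an admissible $E$ for which the run finishes, with a final index $j<\nu$.

*Two instances give the same answers.* Choose a unit vector $g$ orthogonal to $v^1,\dots,v^j$ and $g_0,\dots,g_j$. This is possible because $2j+1<n_2$. Add a last piece with either $g_{j+1}=g$ or $g_{j+1}=-g$.

Later pieces do not affect the answer at a query that is not near. Consider a near query answered when the index was $i$. Its component $v$ is within $\theta$ of $\mathrm{span}\{v^1,\dots,v^i\}$. By (4.1), $|\langle g_l,t\rangle|\le2\theta$ for all $l\ge i$. Thus the piece of $g_i$ is at least $-2\theta-5i\theta$, while each later piece is at most $-3\theta-5i\theta$. Both instances therefore reproduce all the answers, and lead to the same output.

*Their minimizers are far apart.* Let $J=j+2$, so that $2\le J\le n$. In either instance, consider the point with $r=0$ and $v=-J^{-1}\sum_{l=0}^{j+1}g_l$. There $\|x\|_P^2=1/J$, and all pieces are at most $-1/J$. Hence
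$$\min f\le-\frac1{2J}\le-\frac1{2n}.$$
At the minimizer $x^*=(u^*,v^*)$, every piece is consequently at most $-1/(2n)$. In particular, $x^*$ is near and $\|x^*\|\le2<W$. The last piece and (4.1) give
$$\langle g_{j+1},v^*\rangle\le-\frac1{2n}+\theta+5(j+1)\theta\le-\frac1{4n}.$$
The two minimizers are thus at least $1/(2n)$ apart. The common output misses one of them by at least $1/(4n)>W\varepsilon$. □

At higher accuracy, randomization does not avoid the bound.

**Theorem 4.3.** *There are absolute constants $c,C>0$ with the following property. Let $n\ge C$ and $0<\varepsilon\le e^{-Cn}$. Consider a randomized method that makes at most*
$$N\le c\,\frac{n^2\ln(1/\varepsilon)}{\ln n}$$
*evaluations. For some $F\in\mathcal H(n,\varepsilon)$, its output is farther than $\varepsilon$ from the zero of $F$ with probability greater than $1/3$.*

**Proof.** Put $W=1/(4\varepsilon)$, $\beta=10^4$ and $A_j=2n\beta^{n_2-j}$ for $1\le j\le n_2$. Draw $E$ conditioned on being admissible. Independently, draw $\xi$ uniformly from $\{-1,1\}^{n_2}$. Use the pieces
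$$\pm Wr_i,\qquad 4A_1(\pm t_j-2),\qquad \pm A_j(t_j-\xi_j).$$
There are at most $4n$ of them. Their labels are multiples of coordinate vectors and do not depend on $E$ or $\xi$. For large $C$, the labels have norm at most $W$.

At $x^*=P^{-1}(0,\xi)$, all pieces of the first and third kinds are maximal. The convex hull of their labels contains the $\ell_1$-ball of radius $2n$, and hence contains $-x^*$. Thus $x^*$ minimizes $f$, and $\|x^*\|\le2\sqrt n<W$.

*The signs are revealed in order.* Fix the random choices of the method. Say that $x$ *has depth $j$* if
$$W\|r\|_\infty\le4A_1,\qquad \|t\|_\infty\le3,\qquad |t_i-\xi_i|\le4\beta^{i-j}\quad(i<j).$$
Depth $j+1$ implies depth $j$. If $x$ does not have depth $j$, then all pieces involving $\xi_j,\dots,\xi_{n_2}$ are strictly smaller than a piece involving none of these signs. When $\|t\|_\infty>3$, this follows from $4(\|t\|_\infty-2)>\|t\|_\infty+1$. Otherwise those pieces are at most $4A_j$, and the violated condition supplies a larger piece.

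Let $x^{(j)}$ be the first query of depth $j$. Its existence and its location therefore depend only on $E,\xi_1,\dots,\xi_{j-1}$. Call $j$ *good* if $x^{(j)}$ does not exist or if $|t^{(j)}_j-\xi_j|\ge1$. This event is determined by $E,\xi_1,\dots,\xi_j$. Given $E,\xi_1,\dots,\xi_{j-1}$, it has probability at least $1/2$.

Put $\nu=\lceil n/8\rceil$. By comparison with a binomial variable, for large $C$ at least $\nu$ indices $j<n_2$ are good with probability at least $0.95$.

*Reaching the last depth requires many independent queries.* Suppose that $x^{(n_2)}$ exists and that $S$ is a set of $\nu$ good indices below $n_2$. For large $C$, every point of depth one satisfies
$$\|t-v\|\le4\sqrt nA_1/W\le\beta^{-n}/2.$$
Hence the matrix $M_{ij}=(v^{(j)}-v^{(n_2)})_i$, $i,j\in S$, satisfies
$$|M_{ij}|\le9\beta^{i-j}\quad(i<j),\qquad |M_{jj}|\ge0.9,\qquad |M_{ij}|\le9\quad(i>j).$$
The similar matrix $(\beta^{(j-i)/2}M_{ij})$ has off-diagonal absolute row sums at most $18/99$. By Gershgorin's theorem, $|\det M|\ge2^{-\nu}$. By the Cauchy–Binet formula, the vectors $v^{(j)}-v^{(n_2)}$, $j\in S$, have Gram determinant at least $4^{-\nu}$.

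*Such queries are unlikely.* There are at most $(4n)^N$ sequences of maximizing indices, and each determines the queries. For each sequence, there are at most $4^N$ choices of a set of queries with a distinguished base point.

Fix a choice of $\nu+1$ queries with the above Gram determinant bound. For a row of the unconditioned Gaussian matrix $E$, the products with the $\nu$ differences have joint density at most $\delta^{-\nu}$. If all these queries satisfy $W\|r\|_\infty\le4A_1$, the products lie in a fixed cube of side $16A_1/W$. Taking all rows and all choices into account, and conditioning on admissibility, the probability is at most
$$\frac43(16n)^N\Big(\frac{16A_1}{W\delta}\Big)^{n_1\nu}\le\frac43(16n)^N\varepsilon^{n_1\nu/4}\le0.05.$$
The first inequality holds for large $C$, since $1/(W\delta)=12n\sqrt\varepsilon$. The second holds for small $c$ and large $C$.

*Conclusion.* With probability at least $0.9$, no query has depth $n_2$. Neither this event nor the output on it depends on $\xi_{n_2}$. The two minimizers corresponding to $\xi_{n_2}=\pm1$ are at least $4/3$ apart. So with probability at least $0.45$, the output misses the minimizer by at least $2/3>W\varepsilon$.

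Now average over the random choices of the method. By Lemma 4.1 and Fatou's lemma, for some small $\sigma$ the method fails on $F_\sigma$ with average probability greater than $1/3$. Hence it does so for some fixed $E$ and $\xi$. □

**Remarks.** (i) Suppose that a method's queries and output do not change when $F$ is multiplied by a nonsingular matrix. Such a method cannot distinguish $F$ from $PF$. It is therefore subject to the same lower bounds on ordinary gradients of strongly convex functions with linear growth. For those problems, $O(n\ln(1/\varepsilon))$ evaluations suffice when this invariance is not required.

(ii) A factor $\ln n$ remains between the upper and lower bounds. Also, the hard maps have no controlled Lipschitz constant. For Lipschitz problems whose condition number is a large power of $n$, we do not know whether the quadratic dependence on $n$ is necessary.
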